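\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\e}{\textup{e}}
\newcommand{\D}{\textup{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{An Additive Sample Complexity Bound for Smooth Nested Conditional Stochastic Optimization without Conditional Sampling}
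\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a nonconvex objective built from $H$ nested conditional expectations, when the only data are i.i.d.\ trajectories. The functions in the problem are bounded and have bounded, Lipschitz continuous first derivatives. For every decision, each conditional expectation is assumed to lie within $L^2$-distance $\eps$ of a known dictionary of functions; the dictionaries are arbitrary and have total log-cardinality $D$. We prove that $\widetilde{\Oc}(\eps^{-3}+D\eps^{-2})$ trajectories suffice to find a point with expected gradient norm $\widetilde{\Oc}(\eps)$. This is the sum of the usual bounds for ordinary stochastic optimization and for a \emph{single} regression, although the regression targets change with the decision. No {\L}ojasiewicz condition, second derivatives, or completeness of the model are needed. The constants do not depend on the dimension of the decision, and are polynomial in $H$ if the stage mappings are nonexpansive. For convex symmetric model classes containing the constants, we show that the second term, with $D$ the fat-shattering dimension, is necessary up to logarithmic factors in its value and scale. This determines the minimax exponent for Hilbert balls, rough H\"older balls, and large tabular models. The method stores its observations and is not computationally efficient.
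\end{abstract}

\section{Introduction}

The subject of this article is the nested conditional optimization problem
\begin{equation}\label{eq:P}
\min_{\beta\in\Rb^{n_\beta}} G(\beta)\triangleq \Eb\big\{g_H\big(X_H,F_H(X_H,\beta)\big)\big\},
\end{equation}
in which, with $g_0\equiv 0$,
\begin{equation}\label{eq:F}
F_t(X_t,\beta)\triangleq \Eb\big[f_t(Z,\beta)+g_{t-1}\big(X_{t-1},F_{t-1}(X_{t-1},\beta)\big)\,\big|\,X_t\big],\qquad t=1,\dots,H.
\end{equation}
Here $Z$ is an observation with an unknown law $P$. The \emph{contexts} $X_t$ are known functions of $Z$, and $X_{t+1}$ is a function of $X_t$. Typically, $Z$ is a trajectory and $X_1,X_2,\dots$ are its shorter and shorter initial segments. The function $g_H$ is real-valued, and the other functions take values in $\Rb^{n_f}$. For $H=1$ and $Z=(X,Y)$ we recover the conditional stochastic optimization problem $\min_\beta\Eb\{g(\Eb[f(X,Y,\beta)\mid X])\}$. We ask how many independent copies of $Z$ are needed to find an \emph{$\eps$-stationary} point, that is, a random $\hat\beta$ with $\Eb\|\nabla G(\hat\beta)\|\le\eps$.

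Most complexity results require a simulator of the conditional distributions. For $H=1$, Ref.~\cite{hu2020} uses $\Oc(\eps^{-5})$ such samples, and Refs.~\cite{hu2021,he2023} improve on this by multilevel estimation and by extrapolation. Ref.~\cite{sen2026} introduced the multistage problem and obtained the bound $\Oc(\eps^{-4})$, with conditional sampling at every stage and H\"older continuous Hessians. For $H=1$ and $d$ equally likely contexts, the variance-reduced method of Ref.~\cite{jiang2026} needs $\Oc(d\,\eps^{-3})$ oracle calls; the factor $d$ is removed there when $\nabla g$ is linear.

Without a simulator, a model of the conditional expectation has to take its place. Ref.~\cite{ry2024} proposed, for $H=1$, to train such a model while optimizing. Our starting point is the rate analysis of that method by Smith and Ruszczy\'nski \cite{sr2026}, which gives the bound $\Oc(\eps^{-4})$. It requires a smooth parametric model whose mean square error satisfies a uniform {\L}ojasiewicz condition. For a linear architecture, the constants grow with the inverse of the smallest eigenvalue of the Gram matrix, so the bound does not cover nonparametric models. Refs.~\cite{kbo2025,obi2026} treat nonparametric models, for a regularized kernel problem and for a quadratic $g$, respectively. They reuse one sample and control the error uniformly in $\beta$, with constants that depend on $n_\beta$.

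These results leave open a basic question about functional learning. The functions $F_t(\cdot,\beta)$ move with $\beta$. Must the statistical price of learning them be paid repeatedly? If the model has log-cardinality $D$, one regression with accuracy $\eps$ takes about $D\eps^{-2}$ observations, and a fresh regression in each of $\eps^{-2}$ gradient steps takes $D\eps^{-4}$. The bound $d\,\eps^{-3}$ quoted above still corresponds to $1/\eps$ regressions.

We show that the price has to be paid only once, up to logarithmic factors. Suppose the functions $f_t$ and $g_t$ are bounded with bounded Lipschitz derivatives, and the model approximates every $F_t(\cdot,\beta)$ within $\eps$. Theorem~\ref{t:main} then provides an $\widetilde\Oc(\eps)$-stationary point from
\begin{equation}\label{eq:bound}
\widetilde\Oc\big(\eps^{-3}+D\,\eps^{-2}\big)
\end{equation}
observations, in any dimension $n_\beta$ and at any depth $H$. The hidden constant is polynomial in $H$, in the bounds on the data, and in $\gamma^H$, where $\gamma\ge1$ bounds the derivatives of the $g_t$. The first term of \eqref{eq:bound} is the complexity of variance-reduced methods for problems with no conditional expectation at all \cite{fang2018}. Corollary~\ref{c:fat} replaces $D$ by the fat-shattering dimension. Theorem~\ref{t:lower} shows that the resulting second term is necessary, up to logarithms, for convex symmetric classes containing the constants. For $d$ contexts, the number of observations drops from the order $d\,\eps^{-3}$ to $\eps^{-3}+d\,\eps^{-2}$.

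The method reuses its observations at points that depend on them. The theory of adaptive data analysis \cite{dwork2015,bassily2016} shows that $T$ adaptively chosen scalar \emph{averages} can be estimated from $\widetilde\Oc(\sqrt T\eps^{-2})$ observations, which is $\widetilde\Oc(\eps^{-3})$ for $T=\eps^{-2}$. The gradient of $G$, however, is a vector of unrestricted dimension and a nonlinear functional of $H$ nested regressions, whose least squares estimates may be unstable. Our main device is an estimator of this functional that is as stable as a sample mean. We tilt a Gibbs distribution on the models by a random linear function of the plug-in gradient, and average over the tilt.

Several ingredients are borrowed. The averaging is a Gaussian version of the Steiner point, a known stable selection \cite{py1989,sellke2020}. The passage from leave-one-out stability to mutual information follows \cite{fs2018}, and the passage from information to error bounds follows \cite{rz2016,xr2017}. Lemma~\ref{l:R} combines the composition rule of \cite{mironov2017} with the posterior viewpoint of \cite{sl2021}. Projecting on subspaces estimated from separate data \cite{zhou2021} and arranging gradient increments dyadically \cite{asi2021} are used in private optimization. The regression step combines exponential weights \cite{catoni2004}, greedy convex combinations \cite{lbw1996}, and offset inequalities \cite{lrs2015}. The lower bound uses moment matching, as in \cite{lns1999,cl2011}.

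Our result concerns the number of observations only. The method evaluates each stored observation many times and sums over a set that is exponentially large in $D$. Unlike \cite{sr2026}, we assume uniform bounds rather than moment bounds. Finally, the order $\eps^{-3}$ is optimal in the mean-square smooth oracle model of \cite{arjevani2023}, but we do not prove that it is necessary in our setting. Our optimality statements therefore cover the case in which the second term of \eqref{eq:bound} dominates.

\section{Assumptions and Basic Properties}

All spaces are standard Borel and all functions are measurable. The symbol $\nabla$ denotes the transposed Jacobian. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. A function of $x_t$ is also regarded as a function of $z$, and $\|u\|_P^2\triangleq\Eb\|u(Z)\|^2$. We fix $\eps=2^{-\ell}$ with an integer $\ell\ge1$, and constants $\gamma\ge1$ and $L\ge\gamma^H$.

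\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} The functions $g_t(x,\cdot)$ are differentiable and, for all $t,x,u,u'$,
\[
\|g_t(x,u)\|\le L,\qquad\|\nabla g_t(x,u)\|\le\gamma,\qquad\|\nabla g_t(x,u)-\nabla g_t(x,u')\|\le L\|u-u'\|.
\]
\item\label{A2} The functions $f_t(z,\cdot)$ are differentiable. With $J(z,\beta)\triangleq[\nabla_\beta f_1(z,\beta),\dots,\nabla_\beta f_H(z,\beta)]$, we have, for all $t,z,\beta,\beta'$,
\[
\|f_t(z,\beta)\|\le L,\qquad\|J(z,\beta)\|_{\rm F}\le L,\qquad\|J(z,\beta)-J(z,\beta')\|_{\rm F}\le L\|\beta-\beta'\|.
\]
\item\label{A3} For each $t$, a finite \emph{dictionary} $\Dc_t$ of functions of $x_t$, with values of norm at most $2L$, is known such that
\[
\min_{\psi\in\Dc_t}\|\psi-F_t(\cdot,\beta)\|_P\le\eps\quad\text{for all }\beta.
\]
We set $D\triangleq\sum_{t=1}^H\ln|\Dc_t|$.
\end{enumerate}

Assumption \ref{A3} is an approximate form of the model accuracy condition of \cite{sr2026}. It concerns the true functions $F_t$ only. In particular, nothing is assumed about the conditional expectation in \eqref{eq:F} when $F_{t-1}$ is replaced by another function. Infinite model classes are treated in Corollary~\ref{c:fat}.

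Throughout, $C,C_0,C_1,\dots$ denote positive numbers bounded by $(2LH)^c$ with an absolute exponent $c$. They depend on nothing but $L$ and $H$, and $C$ may change from line to line.

We write $F^\beta\triangleq(F_1(\cdot,\beta),\dots,F_H(\cdot,\beta))$ and note that $\|F_t\|\le2L$. For a tuple $h=(h_1,\dots,h_H)$ of functions of the respective contexts, let $U(z,h)\in\Rb^{Hn_f}$ be the vector with the blocks
\[
U_t(z,h)\triangleq\nabla g_t\big(x_t,h_t(x_t)\big)\cdots\nabla g_H\big(x_H,h_H(x_H)\big),\qquad t=1,\dots,H.
\]

\begin{lemma}\label{l:grad}
Under Assumptions \textup{\ref{A1}} and \textup{\ref{A2}},
\[
\|U(z,h)\|\le C,\qquad\|U(z,h)-U(z,h')\|\le C\|h(z)-h'(z)\|,
\]
and
\begin{equation}\label{eq:grad}
\nabla G(\beta)=\Eb\big[J(Z,\beta)\,U(Z,F^\beta)\big].
\end{equation}
Furthermore, $|G|\le L$, $\|\nabla G\|\le C$, and $\nabla G$ is Lipschitz continuous with a constant $C$.
\end{lemma}

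\begin{proof}
Any product of at most $H$ factors $\nabla g_t$ has norm at most $\gamma^H\le L$. Changing one factor at a time gives the bounds on $U$. By dominated convergence and induction,
\[
\nabla_\beta F_t=\Eb\big[\nabla_\beta f_t+\nabla_\beta F_{t-1}\nabla g_{t-1}\mid X_t\big],\qquad\|\nabla_\beta F_t\|\le HL^2.
\]
The vector $U_t=U_t(Z,F^\beta)$ is a function of $X_t$, and hence
\[
\Eb[\nabla_\beta F_t\,U_t]=\Eb[\nabla_\beta f_t\,U_t]+\Eb[\nabla_\beta F_{t-1}\,U_{t-1}],
\]
where the last term is absent for $t=1$. Since $\nabla G=\Eb[\nabla_\beta F_H\,U_H]$, we obtain \eqref{eq:grad}. Both factors in \eqref{eq:grad} are bounded and Lipschitz in $\beta$, with constants $C$.
\end{proof}

\begin{remark}
Under these assumptions, a regression based on a fixed sample need not be accurate for all $\beta$. Let $Y$ be uniform on $\{-1,1\}^{n_\beta}$ and independent of $X$, and let $f=\sum_iY_i\beta_i^2/(1+\|\beta\|^2)$, so that $F\equiv0$. If $n_\beta\gg2^n$, then with high probability some coordinate $Y_i$ equals $1$ in all of $n$ observations. At the $i$th unit vector, every observed response is then $1/2$. A method that reuses its data has to avoid such points.
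\end{remark}

\begin{example}
The instrumental variable problem of \cite{sr2026} has $H=1$, a logistic response, a quadratic $g$, and an instrument with $d$ values. Only the values of $g$ on $[-1,1]$ matter, so $g$ can be modified elsewhere to satisfy \ref{A1}. Bounded regressors give \ref{A2}, and a grid in $[-1,1]^d$ gives \ref{A3} with $D\le d\ln(3/\eps)$. The {\L}ojasiewicz constant in \cite{sr2026} is inversely proportional to the probability of the rarest instrument value. This probability does not enter \eqref{eq:bound}.

For $H>1$, consider entropy-regularized optimal stopping, with $g_t(x,u)=\ln(\e^{c_t(x)}+\e^u)$, bounded stopping payoffs $c_t$, and bounded smooth running payoffs $f_t(z,\beta)$. Here $F_t=\Oc(H)$. After a smooth truncation of $u$ outside this range, $\gamma=1$ and $L$ is polynomial in $H$.
\end{example}

\section{Method}\label{s:method}

The method makes $T\triangleq\eps^{-2}$ steps of length at most $\eps$. In each step it splits $\Rb^{n_\beta}$ into orthogonal subspaces and estimates each component of the gradient from its own stored observations.

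\paragraph{Weights on the models.}
Set
\[
\theta\triangleq\frac1{H+1},\qquad m\triangleq\big\lceil(H+1)\ln(2L/\eps)\big\rceil,\qquad\eta\triangleq\frac1{16L^2H},
\]
so that $2L(1-\theta)^m\le\eps$. Let $\Mc_t\triangleq\Dc_t^m$. An element $h_t=(\psi_0,\dots,\psi_{m-1})$ of $\Mc_t$ stands for the function
\[
h_t=\theta\sum_{i=0}^{m-1}(1-\theta)^i\psi_i,
\]
whose values have norm at most $2L$. These mixtures will prevent the errors from growing exponentially with $t$. Let $\Mc\triangleq\Mc_1\times\dots\times\Mc_H$, so that $\ln|\Mc|=mD$. Every stored sample has the size
\begin{equation}\label{eq:n}
n\triangleq\big\lceil C_0\,\eps^{-3}+\eps^{-2}\ln|\Mc|\big\rceil,
\end{equation}
where $C_0\ge1$ is chosen in Section~\ref{s:adaptive}.

For a sample $S=(Z_1,\dots,Z_n)$, we write $\langle u,u'\rangle_S\triangleq\sum_j\langle u(Z_j),u'(Z_j)\rangle$ and $\|u\|_S^2\triangleq\langle u,u\rangle_S$. Given $S$ and $\beta$, we define a probability distribution on $\Mc$ by
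\begin{equation}\label{eq:pi}
\pi(h)\triangleq\prod_{t=1}^H\pi_t(h_t\mid h_{t-1}),\qquad
\pi_t(h_t\mid h_{t-1})\triangleq\frac{\exp(-\eta\|y_t-h_t\|_S^2)}{\sum_{h'\in\Mc_t}\exp(-\eta\|y_t-h'\|_S^2)},
\end{equation}
with the responses $y_t(z)\triangleq f_t(z,\beta)+g_{t-1}(x_{t-1},h_{t-1}(x_{t-1}))$.

\paragraph{Gradient estimates.}
An \emph{estimator of scale} $s\in[\eps,1]$ owns two independent samples $S$ and $S'=(Z'_1,\dots,Z'_n)$ and has the parameters
\[
\omega\triangleq n\eps/s,\qquad\sigma\triangleq\eps s.
\]
A \emph{query} is a pair $(\beta,\Pi)$, where $\Pi$ is an orthogonal projector in $\Rb^{n_\beta}$. The estimator computes
\begin{equation}\label{eq:phi}
q(h)\triangleq\frac1n\sum_{j=1}^n\Pi J(Z_j',\beta)U(Z_j',h),\qquad
\varphi(v)\triangleq\ln\sum_{h\in\Mc}\pi(h)\,\e^{\langle v,q(h)\rangle},
\end{equation}
and returns the \emph{answer}
\begin{equation}\label{eq:answer}
a\triangleq\mu+\sigma\zeta,\qquad\mu\triangleq\Eb_v\big[\nabla\varphi(v)\big].
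\end{equation}
Here $\Eb_v$ is the integral over $v\sim\mathcal N(0,\omega^2I)$, and $\zeta\sim\mathcal N(0,I)$ is drawn anew for each query. We use $\ell+1$ independent estimators, with the scales $s_i\triangleq2^{-i}$, $i=0,\dots,\ell$.

\paragraph{Iteration.}
Start from any $\beta^0$. At iteration $k=0,\dots,T-1$, let $i(k)$ be the largest $i\le\ell$ such that $2^i$ divides $k$. If $i(k)<\ell$, let $k^-\triangleq k-2^{i(k)}$. Define
\[
J_k(z)\triangleq\begin{cases}J(z,\beta^k)-J(z,\beta^{k^-})&\text{if }i(k)<\ell,\\ J(z,\beta^k)&\text{if }i(k)=\ell.\end{cases}
\]
Let $\Gamma_k$ be the average of $J_k(Z)J_k(Z)^\top$ over $n_k$ fresh observations, where
\[
n_k\triangleq\big\lceil16\,b_k\ln(8b_k/\eps^3)\big\rceil,\qquad b_k\triangleq4^{i(k)}L^2(\ell+1)^2.
\]
The \emph{chain} of $k$ consists of $k,k^-,(k^-)^-,\dots$, and ends with the first multiple of $2^\ell$. Set
\[
A_k\triangleq2(\ell+1)\sum_{l\text{ in the chain of }k}\Gamma_l.
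\]
Let $\Pi^k_0$ be the spectral projector of $A_k$ for the interval $(1/4,\infty)$. For $i=1,\dots,\ell$, let $\Pi_i^k$ be its spectral projector for $(s_i^2/4,s_i^2]$. Send the query $(\beta^k,\Pi_i^k)$ to the estimator of scale $s_i$, receive the answer $a_i^k$, and put
\begin{equation}\label{eq:step}
\tilde d^k\triangleq\sum_{i=0}^\ell\Pi_i^ka_i^k,\qquad\beta^{k+1}\triangleq\beta^k-\eps\,\frac{\tilde d^k}{\|\tilde d^k\|},
\end{equation}
with $0/0=0$.

The output is $\hat\beta\triangleq\beta^{\hat k}$, where $\hat k$ is drawn uniformly from $\{0,\dots,T-1\}$, independently of everything else. We also output the model $\hat\varPsi\triangleq\sum_h\pi(h)h$, where $\pi$ is computed at $\hat\beta$ from the sample $S$ of the estimator of scale $1$.

\section{Convergence Rate Analysis}

Let $\Sigma(\beta)\triangleq\Eb[J(Z,\beta)J(Z,\beta)^\top]$ and $\kappa\triangleq12(\ell+1)L^2$. We call a query \emph{admissible} at scale $s$ if
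\begin{equation}\label{eq:adm}
\rank\Pi\le\kappa/s^2\qquad\text{and}\qquad\|\Pi\,\Sigma(\beta)\,\Pi\|\le2L^2s^2.
\end{equation}
The analysis exploits a balance between these two conditions. At a small scale the answers have many coordinates and reveal more about the stored sample, which degrades the regression. But at that scale a regression error of order $\eps/s$ is harmless.

We denote relative entropy by $\KL$ and mutual information by $\mathsf I$. We shall use the elementary inequalities
\begin{equation}\label{eq:elem}
\e^x\le1+x+x^2,\qquad|\e^x-1|\le2|x|,\qquad\big|\ln\Eb\,\e^\xi\big|\le2\,\Eb|\xi|,
\end{equation}
valid for $|x|\le1$ and for random variables with $|\xi|\le1$. The last one follows from the second and from Jensen's inequality. Assumptions \ref{A1}--\ref{A3} are in force in Sections~\ref{s:model}--\ref{s:adaptive}.

\subsection{Model error estimates}\label{s:model}

Let $\pi^{(j)}$ be the distribution \eqref{eq:pi} computed without the observation $Z_j$. The following quantity measures both the error of a model and the sensitivity of its weight:
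\[
\Ec(h)\triangleq n\|h-F^\beta\|_P^2+\sum_{j=1}^n\Big(\ln\frac{\pi^{(j)}(h)}{\pi(h)}\Big)^2.
\]

\begin{lemma}\label{l:model}
A function $K=K(S,\beta)\ge n\eps^2$ exists such that, for all $S,\beta,h,j$,
\begin{equation}\label{eq:E}
\Big|\ln\frac{\pi^{(j)}(h)}{\pi(h)}\Big|\le1,\qquad\Ec(h)\le C\Big(K+\ln\frac1{\pi(h)}\Big).
\end{equation}
Moreover, if $S\sim P^n$ and $\beta$ is any random point, possibly dependent on $S$, then
\begin{equation}\label{eq:K}
\Eb K(S,\beta)\le C\big(n\eps^2+\mathsf I(S;\beta)\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Definition of $K$.} Fix $\beta$. Let $\psi_t^*$ be the first best approximation of $F_t$ in $\Dc_t$, and let $\xi_t\triangleq f_t+g_{t-1}(\cdot,F_{t-1})-F_t$, so that $\Eb[\xi_t\mid X_t]=0$. For $h_t=(\psi_0,\dots,\psi_{m-1})\in\Mc_t$, consider three functions of $x_t$:
\[
u_t\triangleq h_t-F_t,\qquad u_t^*\triangleq\psi_t^*-F_t,\qquad r_t\triangleq h_t-\psi_t^*+(1-\theta)^m\psi_{m-1}.
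\]
Let $V(z)$ range over the functions
\[
2\langle\xi_t(z),r_t(z)\rangle-\theta\|r_t(z)\|^2,\qquad\|u_t\|_P^2-2\|u_t(z)\|^2,\qquad\|u_t^*(z)\|^2-2\|u_t^*\|_P^2,
\]
for all $t$ and $h_t$. There are at most $3H|\Mc|$ of them. Define
\[
W\triangleq\max\Big\{0,\ \max_V\sum_{j=1}^nV(Z_j)\Big\},\qquad K\triangleq n\eps^2+W.
\]
The three types of functions have the means $-\theta\|r_t\|_P^2$, $-\|u_t\|_P^2$, and $-\|u_t^*\|_P^2$. Since $\xi_t,r_t,u_t,u_t^*$ are bounded by multiples of $L$, a constant $C_1$ exists such that $|V|\le C_1$ and $\Eb V^2\le-C_1\Eb V$ in every case. By \eqref{eq:elem}, $\Eb\,\e^{V/C_1}\le1$. Hence $\Eb\,\e^{W/C_1}\le4H|\Mc|$ for each fixed $\beta$. For a random $\beta$, we apply the Donsker--Varadhan inequality to the joint law of $(S,\beta)$ and the product of its marginals:
\[
\Eb W/C_1\le\mathsf I(S;\beta)+\ln\big(4H|\Mc|\big).
\]
This proves \eqref{eq:K}, because $n\eps^2\ge\max(1,\ln|\Mc|)$.

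\emph{Propagation of errors.} The rest of the proof is deterministic. Fix $h\in\Mc$ and put $\alpha_t\triangleq-\ln\pi_t(h_t\mid h_{t-1})\ge0$. The shifted tuple $(\psi_t^*,\psi_0,\dots,\psi_{m-2})\in\Mc_t$ stands for the function $h_t-\theta r_t$. Its weight does not exceed $1$, and therefore
\[
\frac{\alpha_t}{\eta}\ge\|y_t-h_t\|_S^2-\|y_t-h_t+\theta r_t\|_S^2=2\theta\langle h_t-y_t,r_t\rangle_S-\theta^2\|r_t\|_S^2.
\]
We decompose $h_t-y_t=r_t+w_t-e_t-\xi_t$, where
\[
w_t\triangleq u_t-r_t=u_t^*-(1-\theta)^m\psi_{m-1},\qquad e_t\triangleq g_{t-1}(\cdot,h_{t-1})-g_{t-1}(\cdot,F_{t-1}).
\]
By \ref{A1}, $\|e_t\|_S\le\gamma\|u_{t-1}\|_S$, with $u_0\triangleq0$. The definition of $W$ and \ref{A3} give
\[
2\langle\xi_t,r_t\rangle_S\le\theta\|r_t\|_S^2+W,\qquad\|w_t\|_S\le\sqrt{2n\eps^2+W}+\sqrt n\,\eps\le3\sqrt K.
\]
Consequently,
\[
2(1-\theta)\|r_t\|_S^2\le2\big(\gamma\|u_{t-1}\|_S+3\sqrt K\big)\|r_t\|_S+W+\frac{\alpha_t}{\eta\theta}.
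\]
We solve this quadratic inequality and use $1/(1-\theta)=1+1/H$ and $u_t=r_t+w_t$:
\begin{equation}\label{eq:rec}
\|u_t\|_S\le(1+1/H)\,\gamma\,\|u_{t-1}\|_S+C\sqrt{K+\alpha_t}.
\end{equation}
Set $K_h\triangleq K+\ln(1/\pi(h))=K+\sum_t\alpha_t$. Since $(1+1/H)^H\gamma^H\le\e L$, iterating \eqref{eq:rec} yields $\|u_t\|_S^2\le CK_h$. Then also $n\|u_t\|_P^2\le2\|u_t\|_S^2+W\le CK_h$, which bounds the first term of $\Ec(h)$.

Let $\Eb'$ denote the average over $h'\sim\pi_t(\cdot\mid h_{t-1})$. Inequality \eqref{eq:rec} remains valid with $h'$ in place of $h_t$. The average of the corresponding $\alpha_t$ is an entropy, and is at most $\ln|\Mc|\le K$. Thus
\begin{equation}\label{eq:resample}
\Eb'\|h'-F_t\|_S^2\le CK_h.
\end{equation}

\emph{Deleting an observation.} Let
\[
\Lambda(h')\triangleq\eta\|y_t(Z_j)-h'(Z_j)\|^2-\eta\|y_t(Z_j)-F_t(Z_j)\|^2.
\]
Both terms lie in $[0,1/H]$, and $|\Lambda(h')|\le8L\eta\|(h'-F_t)(Z_j)\|\le\|(h'-F_t)(Z_j)\|$. By \eqref{eq:pi},
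\[
\ln\frac{\pi_t^{(j)}(h_t\mid h_{t-1})}{\pi_t(h_t\mid h_{t-1})}=\Lambda(h_t)-\ln\Eb'\e^{\Lambda(h')}.
\]
The values of $\Lambda$ lie in an interval of length $1/H$, so this expression has modulus at most $1/H$. Summing over $t$ gives the first claim in \eqref{eq:E}. By \eqref{eq:elem}, the modulus is also at most $\|u_t(Z_j)\|+2\,\Eb'\|(h'-F_t)(Z_j)\|$. The Cauchy--Schwarz inequality and \eqref{eq:resample} now give
\[
\sum_{j=1}^n\Big(\ln\frac{\pi^{(j)}(h)}{\pi(h)}\Big)^2\le8H\sum_{t=1}^H\big(\|u_t\|_S^2+\Eb'\|h'-F_t\|_S^2\big)\le CK_h.\qedhere
\]
\end{proof}

\subsection{Accuracy and stability of one answer}

For a query $(\beta,\Pi)$, define
\[
R\triangleq\max_{h\in\Mc}\Big\|q(h)-\int\Pi J(z,\beta)U(z,h)\,P(\D z)\Big\|,\qquad
B\triangleq K+\frac{n\eps}{s^2}\big(\sqrt\kappa\,R+\kappa\eps\big).
\]
Let $\varphi^{(j)}$ and $\mu^{(j)}$ be given by \eqref{eq:phi}--\eqref{eq:answer} with $\pi^{(j)}$ in place of $\pi$, and with the same $q$ and $\omega$.

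\begin{lemma}\label{l:one}
For all samples $S,S'$ and every admissible query,
\begin{gather}
\|\mu-\Pi\nabla G(\beta)\|\le R+Cs\sqrt{B/n},\label{eq:acc}\\
\sum_{j=1}^n\|\mu-\mu^{(j)}\|^2\le CB/\omega^2.\label{eq:stab}
\end{gather}
Replacing one element of $S'$ changes $\mu$ by at most $C_2/n$.
\end{lemma}

\begin{proof}
Consider the tilted distribution $\pi^v(h)\triangleq\pi(h)\,\e^{\langle v,q(h)\rangle-\varphi(v)}$. We have $\nabla\varphi(v)=\sum_h\pi^v(h)q(h)$. Put $\bar\Ec(v)\triangleq\sum_h\pi^v(h)\Ec(h)$. The mean of $\ln(1/\pi)$ under $\pi^v$ equals $\KL(\pi^v\|\pi)$ plus the entropy of $\pi^v$, and this entropy is at most $\ln|\Mc|\le K$. By \eqref{eq:E},
\begin{equation}\label{eq:Ebar}
\bar\Ec(v)\le C\big(K+\KL(\pi^v\|\pi)\big),\qquad\bar\Ec(0)\le CK.
\end{equation}
For a unit vector $u$ in the range of $\Pi$, Lemma~\ref{l:grad} and \eqref{eq:adm} give
\[
\int\big\langle J(z,\beta)^\top u,\,U(z,h)-U(z,F^\beta)\big\rangle\,P(\D z)\le C\sqrt{u^\top\Sigma(\beta)u}\;\|h-F^\beta\|_P\le Cs\sqrt{\Ec(h)/n}.
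\]
In view of \eqref{eq:grad}, this means that $\|q(h)-\Pi\nabla G(\beta)\|\le R+Cs\sqrt{\Ec(h)/n}$. Averaging under $\pi^v$, we get
\begin{equation}\label{eq:gradphi}
\|\nabla\varphi(v)-\Pi\nabla G(\beta)\|\le R+Cs\sqrt{\bar\Ec(v)/n}.
\end{equation}
The function $\varphi$ is convex, $\varphi(0)=0$, and its gradients lie in the range of $\Pi$. Hence
\begin{align*}
\KL(\pi^v\|\pi)&=\langle v,\nabla\varphi(v)\rangle-\varphi(v)\le\langle v,\nabla\varphi(v)-\nabla\varphi(0)\rangle\\
&\le\|\Pi v\|\Big(2R+Cs\sqrt{\bar\Ec(v)/n}+Cs\sqrt{K/n}\Big).
\end{align*}
We substitute this into \eqref{eq:Ebar} and absorb the term containing $\sqrt{\bar\Ec(v)}$ by Young's inequality:
\[
\bar\Ec(v)\le C\big(K+R\|\Pi v\|+s^2\|\Pi v\|^2/n\big).
\]
Since $\Eb_v\|\Pi v\|^2\le\kappa\omega^2/s^2=\kappa n^2\eps^2/s^4$, it follows that $\Eb_v\bar\Ec(v)\le CB$. Integrating \eqref{eq:gradphi} proves \eqref{eq:acc}.

For a smooth function $\phi$ with a bounded gradient, Gaussian integration by parts gives $\Eb_v\nabla\phi(v)=\omega^{-2}\Eb_v[v\,\phi(v)]$. Testing against a unit vector, we obtain the dimension-free bound
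\begin{equation}\label{eq:stein}
\|\Eb_v\nabla\phi(v)\|^2\le\omega^{-2}\,\Eb_v\big[\phi(v)^2\big].
\end{equation}
Now
\[
\varphi^{(j)}(v)-\varphi(v)=\ln\sum_h\pi^v(h)\,\frac{\pi^{(j)}(h)}{\pi(h)}.
\]
By \eqref{eq:E} and \eqref{eq:elem}, $\sum_j(\varphi^{(j)}(v)-\varphi(v))^2\le4\bar\Ec(v)$. Thus \eqref{eq:stein} implies \eqref{eq:stab}.

Finally, if an element $z$ of $S'$ is replaced by $z'$, then $\varphi(v)$ changes by no more than the largest change of $\langle v,q(h)\rangle$ over $h$. This is at most
\[
\frac Cn\big(\|J(z,\beta)^\top\Pi v\|+\|J(z',\beta)^\top\Pi v\|\big).
\]
As $\Eb_v\|J^\top\Pi v\|^2\le\omega^2\|J\|_{\rm F}^2\le\omega^2L^2$, the last claim also follows from \eqref{eq:stein}.
\end{proof}

\subsection{Adaptive queries}\label{s:adaptive}

Consider one estimator, of scale $s$, which receives $T$ queries $(\beta^k,\Pi^k)$ and returns the answers $\mathbf a=(a^0,\dots,a^{T-1})$. Each query may depend on the earlier answers and on a random element that is independent of $S$, $S'$, and the estimator's noise. We assume that the rule producing the queries always yields admissible ones. By conditioning on the independent element, we may suppose in the proofs that the rule is deterministic. The subscript $k$ marks quantities associated with the $k$th query.

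\begin{lemma}\label{l:R}
If $C_0\ge2C_2$, then $\Eb R_k\le C\kappa\eps$ for all $k$, with $C$ independent of $C_0$.
\end{lemma}

\begin{proof}
We condition on $S$. Given $S'$, the vector $\mathbf a$ has a density $p(\mathbf a\mid S')$, which is a product of $T$ Gaussian transition densities. For two Gaussian densities $p_1,p_2$ with means $\mu_1,\mu_2$ and covariance $\sigma^2I$, we have $\int p_1^2/p_2=\exp(\|\mu_1-\mu_2\|^2/\sigma^2)$. Let $S'$ and $S''$ differ in one element. Integrating out the answers from the last to the first and using Lemma~\ref{l:one}, we obtain
\begin{equation}\label{eq:chi}
\chi^2\big(p(\cdot\mid S')\,\big\|\,p(\cdot\mid S'')\big)\le\exp\Big(\frac{TC_2^2}{n^2\sigma^2}\Big)-1\le\exp\Big(\frac{\eps^2}{4s^2}\Big)-1\le\frac{\eps^2}{s^2}.
\end{equation}
Let $\Gc_j$ be the $\sigma$-algebra generated by $\mathbf a,Z'_1,\dots,Z'_j$. Given $\Gc_{j-1}$, the observation $Z_j'$ has the density
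\[
\rho_j(z)=\frac{p(\mathbf a\mid Z_1',\dots,Z_{j-1}',Z_j'=z)}{p(\mathbf a\mid Z_1',\dots,Z_{j-1}')}
\]
with respect to $P$. Put $\chi_j\triangleq\|\rho_j-1\|_P$, which is $\Gc_{j-1}$-measurable. Then $\Eb\chi_j^2$ is the average, over $Z'_1,\dots,Z'_{j-1}$ and $z$, of the $\chi^2$-divergence between the numerator and the denominator, regarded as densities of $\mathbf a$. These two densities are mixtures, with the same mixing distribution, of pairs to which \eqref{eq:chi} applies. The joint convexity of $\chi^2$ gives $\Eb\chi_j\le\eps/s$.

We may assume that $\Pi^k\neq0$. The unit sphere in its range has a $\frac12$-net of at most $5^{\kappa/s^2}$ points. For $u$ in this net and $h\in\Mc$, let $w(z)$ be the function $\langle u,J(z,\beta^k)U(z,h)\rangle$ minus its $P$-mean. The family of these functions is $\Gc_0$-measurable, and
\[
R_k\le\frac2n\max_w\sum_{j=1}^nw(Z_j').
\]
By Lemma~\ref{l:grad} and \eqref{eq:adm}, $|w|\le C_3$ and $\|w\|_P\le C_3s$. Take $\lambda\triangleq\eps/(C_3s)$, so that $|\lambda w|\le1$ and $\|\lambda w\|_P\le\eps$. By \eqref{eq:elem},
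\[
\Eb\big[\e^{\lambda w(Z_j')}\,\big|\,\Gc_{j-1}\big]=\int\e^{\lambda w}\,\D P+\int(\rho_j-1)(\e^{\lambda w}-1)\,\D P\le1+\eps^2+2\eps\chi_j.
\]
Therefore $\exp\sum_j\big(\lambda w(Z_j')-\eps^2-2\eps\chi_j\big)$ has conditional mean at most $1$, given $\Gc_0$. Summing over $w$ and applying Jensen's inequality, we get
\[
\lambda\,\Eb\max_w\sum_{j=1}^nw(Z_j')\le\ln|\Mc|+\frac{2\kappa}{s^2}+n\eps^2+\frac{2n\eps^2}{s}.
\]
Since $\ln|\Mc|\le n\eps^2$, it follows that $\Eb R_k\le4C_3\big(\eps s+\kappa/(n\eps s)+\eps\big)$. It remains to note that $1/(n\eps s)\le\eps^2/s\le\eps$.
\end{proof}

The sample $S$ requires a different argument, because the stability estimate \eqref{eq:stab} deteriorates when the queries overfit $S$. The amount of overfitting is controlled by the information revealed, and this information is in turn controlled by the stability. For $n\ge C_0\eps^{-3}$, the resulting inequality can be solved.

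\begin{lemma}\label{l:adaptive}
The constant $C_0$ can be chosen so that, for all $k$,
\[
\Eb\big\|\Pi^k\big(a^k-\nabla G(\beta^k)\big)\big\|\le C\kappa\eps,\qquad\Eb K_k\le C\kappa^2n\eps^2/s^2.
\]
\end{lemma}

\begin{proof}
Let $\mathsf I_*\triangleq\mathsf I(S;\mathbf a\mid S')$, and let $S^{(j)}$ be $S$ without $Z_j$. The observations are independent, so the chain rule gives
\[
\mathsf I_*=\sum_{j=1}^n\mathsf I(Z_j;\mathbf a\mid Z_1,\dots,Z_{j-1},S')\le\sum_{j=1}^n\mathsf I(Z_j;\mathbf a\mid S^{(j)},S').
\]
The $j$th term on the right is at most the expected relative entropy of the law of $\mathbf a$ given $(S,S')$ with respect to any law that depends on $(S^{(j)},S')$ only. We choose the law obtained when $\mu^{(j)}$ replaces $\mu$ in all answers. The chain rule for relative entropy and \eqref{eq:stab} yield
\begin{equation}\label{eq:I}
\mathsf I_*\le\frac1{2\sigma^2}\sum_{k=0}^{T-1}\sum_{j=1}^n\Eb\|\mu_k-\mu_k^{(j)}\|^2\le\frac{CT}{\sigma^2\omega^2}\max_k\Eb B_k\le\frac C{C_0^2}\max_k\Eb B_k,
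\end{equation}
because $T/(\sigma\omega)^2=1/(n^2\eps^6)$. The first inequality also shows that $\mathsf I_*<\infty$, as $q$ is bounded.

On the other hand, $\mathsf I(S;\beta^k)\le\mathsf I(S;\mathbf a,S')=\mathsf I_*$. By \eqref{eq:K} and Lemma~\ref{l:R},
\begin{equation}\label{eq:B}
\max_k\Eb B_k\le C\big(\mathsf I_*+\kappa^2n\eps^2/s^2\big).
\end{equation}
The constants $C$ in \eqref{eq:I} and \eqref{eq:B} do not depend on $C_0$. We choose $C_0\ge\max(1,2C_2)$ such that $C_0^2$ is at least twice their product. Then
\[
\Eb K_k\le\Eb B_k\le C\kappa^2n\eps^2/s^2.
\]
Inequality \eqref{eq:acc} now gives $\Eb\|\mu_k-\Pi^k\nabla G(\beta^k)\|\le C\kappa\eps$. The noise adds $\sigma\,\Eb\|\Pi^k\zeta^k\|\le\sigma\sqrt\kappa/s=\sqrt\kappa\,\eps$.
\end{proof}

\subsection{Rate of convergence}

We still have to verify that the method generates admissible queries.

\begin{lemma}\label{l:cov}
Suppose \textup{\ref{A2}} holds, $\|\beta^{k+1}-\beta^k\|\le\eps$ for all $k$, and the observations used in $\Gamma_k$ are independent of $\beta^0,\dots,\beta^k$. Then $\tr A_k\le\kappa/4$ for all $k$, and $\sum_{k<T}n_k\le C\ell^3\eps^{-3}$. With probability at least $1-\eps$, for all $k<T$,
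\begin{equation}\label{eq:dom}
\Sigma(\beta^k)\preceq A_k+\eps^2I.
\end{equation}
\end{lemma}

We defer this lemma's proof to the Appendix.

\begin{theorem}\label{t:main}
Suppose Assumptions \textup{\ref{A1}--\ref{A3}} hold with $\eps=2^{-\ell}$. Then the method of Section~\textup{\ref{s:method}} uses
\[
N\le C\big(\ell^3\eps^{-3}+\ell^2D\,\eps^{-2}\big)
\]
independent observations of $Z$, and its output satisfies
\[
\Eb\Big[\|\nabla G(\hat\beta)\|+\big\|\hat\varPsi-F^{\hat\beta}\big\|_P\Big]\le C\ell^2\eps.
\]
The constant $C$ is polynomial in $L$ and $H$, and does not depend on $n_\beta$, $n_f$, $P$, or the dictionaries.
\end{theorem}

\begin{proof}
We have $N=2(\ell+1)n+\sum_kn_k$ and $\ln|\Mc|=mD\le C\ell D$. The bound on $N$ follows from \eqref{eq:n} and Lemma~\ref{l:cov}.

For the purpose of the analysis, we modify the method: whenever \eqref{eq:dom} fails at iteration $k$, all projectors $\Pi_i^k$ are replaced by $0$. Lemma~\ref{l:cov} applies to both versions, and they coincide with probability at least $1-\eps$. The quantity to be estimated is bounded by $C$, so it suffices to analyze the modified version.

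All its queries are admissible, whatever the answers. This is clear for zero projectors. Otherwise, $\rank\Pi_i^k\le4\tr A_k/s_i^2\le\kappa/s_i^2$. For $i\ge1$, inequality \eqref{eq:dom} gives $\|\Pi_i^k\Sigma(\beta^k)\Pi_i^k\|\le s_i^2+\eps^2\le2s_i^2$, and for $i=0$ we use $\|\Sigma(\beta^k)\|\le L^2$.

Fix $i$. The fresh observations, together with the samples and the noise of the other estimators, form a random element independent of the samples and the noise of estimator $i$. Given this element, each query sent to estimator $i$ is a function of its earlier answers. Thus Lemma~\ref{l:adaptive} applies to every estimator.

Let $\Pi_\perp^k\triangleq I-\sum_i\Pi_i^k$. If \eqref{eq:dom} holds, then $\|\Pi_\perp^k\Sigma(\beta^k)\Pi_\perp^k\|\le2\eps^2$. By \eqref{eq:grad} and the Cauchy--Schwarz inequality, $\|\Pi_\perp^k\nabla G(\beta^k)\|\le C\eps$ in this case. The opposite case has probability at most $\eps$. Therefore
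\begin{equation}\label{eq:derr}
\Eb\|\tilde d^k-\nabla G(\beta^k)\|\le(\ell+1)\,C\kappa\eps+C\eps\le C\ell^2\eps.
\end{equation}
By \eqref{eq:step} and the Lipschitz continuity of $\nabla G$,
\[
G(\beta^{k+1})\le G(\beta^k)-\eps\|\nabla G(\beta^k)\|+2\eps\|\tilde d^k-\nabla G(\beta^k)\|+C\eps^2.
\]
We sum over $k$, divide by $\eps T=1/\eps$, and use $|G|\le L$ and \eqref{eq:derr}. This gives $\Eb\|\nabla G(\hat\beta)\|\le C\ell^2\eps$.

Finally, consider the estimator of scale $1$. Convexity of the squared norm and \eqref{eq:Ebar} give $\|\hat\varPsi-F^{\hat\beta}\|_P^2\le CK_{\hat k}/n$. By Lemma~\ref{l:adaptive}, the expected value of the right-hand side is at most $C\kappa^2\eps^2$.
\end{proof}

We now pass to infinite model classes. A class $\Hc$ of real functions \emph{$\delta$-shatters} the points $x^1,\dots,x^d$ if levels $c_1,\dots,c_d$ exist with the following property: for each $\varsigma\in\{-1,1\}^d$, some $h_\varsigma\in\Hc$ satisfies $\varsigma_i(h_\varsigma(x^i)-c_i)\ge\delta$ for all $i$. The \emph{fat-shattering dimension} $\fat_\Hc(\delta)$ is the largest such $d$. As usual, we suppose that $\Hc$ has a countable subset that is dense with respect to pointwise convergence of sequences.

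\begin{corollary}\label{c:fat}
Suppose \textup{\ref{A1}} and \textup{\ref{A2}} hold. For each $t$, let a known class $\Hc_t$ of functions of $x_t$, with values in $[-2L,2L]$, contain all coordinates of $F_t(\cdot,\beta)$ for all $\beta$, up to null sets. Let $\fat\triangleq\max_t\fat_{\Hc_t}$. Then the error bound of Theorem~\textup{\ref{t:main}} is attained with
\[
N\le C'\ell^3\big(\eps^{-3}+\fat(\eps/C')\,\eps^{-2}\big)
\]
observations, where $C'$ is polynomial in $L$, $H$, and $n_f$.
\end{corollary}

\begin{proof}
We use two known results. By \cite[Thm.~1]{mv2003}, a class $\Hc$ bounded by $1$ has, in $L^2(Q)$ for every probability measure $Q$, a $\delta$-cover of log-cardinality at most $c\,\fat_\Hc(\delta/c)\ln(2/\delta)$, with an absolute constant $c$. By \cite[Thm.~11.2]{gkkw2002}, if a class is bounded by $b$, and $\hat P$ is the empirical measure of $n'$ observations, then all its elements satisfy $\|u\|_P\le2\|u\|_{\hat P}+\delta$, except with probability $3\mathsf N\exp(-n'\delta^2/(288b^2))$. Here $\mathsf N$ bounds the empirical $L^2$ covering numbers of the class at radius $\sqrt2\,\delta/24$.

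Divide $\Hc_t$ by $2L$ and let $\delta\triangleq\eps/(6L\sqrt{n_f})$. Draw $n'$ preliminary observations and select a maximal $\delta$-separated subset of the class in $L^2(\hat P)$. By the first result, its log-cardinality is at most $C'\ell\fat(\eps/C')$. We apply the second result to the class of differences, whose covering numbers are at most the squares of those of the class at half the radius. For some $n'\le C'\ell\,(1+\fat(\eps/C'))\,\eps^{-2}$, all $H$ selected subsets are $3\delta$-covers in $L^2(P)$ with probability at least $1-\eps$.

We scale back, form vectors of $n_f$ selected functions, and project their values on the ball of radius $2L$. The resulting dictionaries satisfy \ref{A3} on that event, with $D\le C'\ell\fat(\eps/C')$. Theorem~\ref{t:main} applies conditionally on the preliminary sample, and the exceptional event adds at most $C\eps$ to the error.
\end{proof}

\subsection{A lower bound}

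Optimization does not explicitly require an estimate of $F$, so one could hope to avoid the second term of \eqref{eq:bound}. Under \ref{A1} and \ref{A2} this is impossible, even for one stage and a scalar decision.

\begin{theorem}\label{t:lower}
Let $\Hc=-\Hc$ be a convex class of functions with values in $[-1,1]$ that contains the constant $1$ and $\delta$-shatters $d\ge1$ points. Put $r\triangleq\lceil\log_2(2d)\rceil$. Then functions $f$ and $g$ exist, with $H=n_\beta=1$ and $n_f=2$, that satisfy \textup{\ref{A1}} and \textup{\ref{A2}} with an absolute constant $L$ and have the following property. For every randomized estimator $\hat\beta$ based on
\[
N\le\frac{d\,r}{11\,\delta^2}
\]
observations, there is a law $P$ under which the coordinates of $F(\cdot,\beta)$ belong to $\Hc$ for all $\beta$, and
\[
\Eb|G'(\hat\beta)|\ge\frac{\delta}{13\,r}.
\]
\end{theorem}

\begin{proof}
The function $(h_\varsigma-h_{-\varsigma})/2$ belongs to $\Hc$. At the point $x^i$ it has sign $\varsigma_i$ and modulus at least $\delta$. By a separation argument, the convex hull of the restrictions of these functions to the shattered points contains the cube $[-\delta,\delta]^d$. In particular, $\delta\le1$.

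Let $X$ be uniform on the shattered points, let $Y\in\{-1,1\}$, and put $\tau\triangleq\delta/(\pi r)$; in this proof $\pi$ is the usual constant. Define
\[
f(x,y,\beta)\triangleq\big(\tfrac12(y+\sin\beta),\ \cos\beta\big),\qquad g(u)\triangleq\tau^2\sin(2u_1/\tau)-\bar g(u_2),
\]
where $\bar g$ is a fixed smooth function with compact support, equal to the identity on $[-1,1]$. Assumptions \ref{A1} and \ref{A2} hold with an absolute constant.

We construct two priors on $P$. Let $\Eb[Y\mid X=x]=\pi\tau M_x\in[0,\delta]$, where the $M_x$ are independent binomial $(r,\frac12)$ variables. They are conditioned to be even under the prior $(+)$ and odd under the prior $(-)$. By the first paragraph and convexity, both coordinates of $F(\cdot,\beta)$ agree with elements of $\Hc$ on the support of $X$. The objective depends on the parity only:
\[
G_\pm(\beta)=\pm\tau^2\sin\Big(\frac{\sin\beta}\tau\Big)-\cos\beta.
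\]
Distinguishing the cases $|\sin\beta|\ge\tau/2$ and $|\sin\beta|<\tau/2$, we see that for all $\beta$
\begin{equation}\label{eq:sep}
|G_+'(\beta)|+|G_-'(\beta)|=2\max\Big\{|\sin\beta|,\ \tau\Big|\cos\beta\,\cos\Big(\frac{\sin\beta}\tau\Big)\Big|\Big\}\ge\tau.
\end{equation}

Next we bound the total variation distance $\Delta$ between the laws of the data under the two priors. Since $\sum_i(-1)^i\binom ri i^j=0$ for $j<r$, the moments of $\pi\tau M_x$ of order $j<r$ are the same under both priors. For $j\ge r$ they differ by at most $\delta^j$. Condition on the observed contexts, and let $N_x$ of them equal $x$. The responses at different points $x$ are independent. With respect to the uniform distribution, the responses at $x$ have the density
\[
\Eb\prod_{i=1}^{N_x}(1+\pi\tau M_xy_i)=\sum_{A\subseteq\{1,\dots,N_x\}}\Eb\big[(\pi\tau M_x)^{|A|}\big]\prod_{i\in A}y_i.
\]
By Parseval's identity, the squared $L^2$-distance between the two densities is at most $\sum_{j\ge r}\binom{N_x}j\delta^{2j}$. For $j\ge r$,
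\[
\Eb\binom{N_x}j\delta^{2j}=\binom Nj\Big(\frac{\delta^2}d\Big)^j\le\Big(\frac{\e N\delta^2}{dj}\Big)^j\le4^{-j}.
\]
Summing over $x$, we get $\Delta\le\frac d2\big(\frac43\,4^{-r}\big)^{1/2}\le\frac12$. By \eqref{eq:sep}, the two Bayes risks add up to at least $(1-\Delta)\tau\ge\tau/2$. Hence some $P$ has risk at least $\tau/4\ge\delta/(13r)$.
\end{proof}

\begin{corollary}\label{c:tight}
Let $H=1$ and $n_f=2$, let $\gamma=L$ be a sufficiently large constant, and let $\Hc$ be a convex symmetric class of functions with values in $[-1,1]$, containing the constant $1$. Consider all problems, in all dimensions $n_\beta$, that satisfy \textup{\ref{A1}} and \textup{\ref{A2}} and have the coordinates of every $F(\cdot,\beta)$ in $\Hc$. The minimax number of observations needed for an $\eps$-stationary point is
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\widetilde\Theta(\eps^{-2-\nu})$, if $\fat_\Hc(\delta)\asymp\delta^{-\nu}$ as $\delta\to0$, with $\nu\ge1$;
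\item $\widetilde\Theta(d\,\eps^{-2})$, if $\Hc$ consists of all functions from $d$ contexts to $[-1,1]$, and $1/d\le\eps\le1/(14\lceil\log_2(2d)\rceil)$.
\end{enumerate}
The notation hides powers of $\ln(1/\eps)$ and $\ln d$.
\end{corollary}

\begin{proof}
For the upper bounds, we apply Corollary~\ref{c:fat} with an accuracy of order $\eps/\ln^2(1/\eps)$; its second term dominates up to logarithmic factors. For the lower bounds, we apply Theorem~\ref{t:lower}. In case (i), $\delta$ is a large multiple of $\eps\ln(1/\eps)$ and $d=\fat_\Hc(\delta)$. In case (ii), $\delta=14r\eps$.
\end{proof}

For the class of functions $\vartheta_0+\langle\vartheta,x\rangle$ with $|\vartheta_0|+\|\vartheta\|\le1$, on the unit ball of an infinite-dimensional separable Hilbert space, we have $\nu=2$. The minimax complexity is thus $\widetilde\Theta(\eps^{-4})$. For a H\"older ball of smoothness $\alpha\le n_X$ on $[0,1]^{n_X}$, we have $\nu=n_X/\alpha$, and the complexity is $\widetilde\Theta(\eps^{-2-n_X/\alpha})$. By Corollary~\ref{c:fat}, the same exponents are attained at every depth $H$.

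\begin{thebibliography}{99}\small

\bibitem{arjevani2023} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem{asi2021} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.

\bibitem{bassily2016} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem{cl2011} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041, 2011.

\bibitem{catoni2004} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.

\bibitem{dwork2015} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

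\bibitem{kbo2025} F.~El~Khoury, E.~Pauwels, S.~Vaiter, and M.~Arbel. Learning theory for kernel bilevel optimization. In \emph{NeurIPS}, 2025.

\bibitem{obi2026} F.~El~Khoury, H.~Zenati, N.~Kallus, M.~Arbel, and A.~Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026.

\bibitem{fang2018} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem{fs2018} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.

\bibitem{gkkw2002} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{he2023} L.~He and S.~Kasiviswanathan. Debiasing conditional stochastic optimization. In \emph{NeurIPS}, 2023.

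\bibitem{hu2021} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{NeurIPS}, 2021.

\bibitem{hu2020} Y.~Hu, S.~Zhang, X.~Chen, and N.~He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. In \emph{NeurIPS}, 2020.

\bibitem{jiang2026} W.~Jiang, S.~Yang, Y.~Wang, L.~Zhang, and Z.~Li. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723, 2026.

\bibitem{lbw1996} W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Transactions on Information Theory}, 42:2118--2132, 1996.

\bibitem{lns1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

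\bibitem{lrs2015} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem{mv2003} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152:37--55, 2003.

\bibitem{mironov2017} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem{py1989} K.~Przes{\l}awski and D.~Yost. Continuity properties of selectors and Michael's theorem. \emph{Michigan Mathematical Journal}, 36:113--134, 1989.

\bibitem{rz2016} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem{ry2024} A.~Ruszczy\'nski and S.~Yang. A functional model method for nonconvex nonsmooth conditional stochastic optimization. \emph{SIAM Journal on Optimization}, 34:3064--3087, 2024.

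\bibitem{sellke2020} M.~Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020.

\bibitem{sen2026} B.~\c{S}en, Y.~Hu, and D.~Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

\bibitem{sl2021} M.~Shenfeld and K.~Ligett. Generalization in the face of adaptivity: A Bayesian perspective. arXiv:2106.10761, 2021.

\bibitem{sr2026} N.~S. Smith and A.~Ruszczy\'nski. Convergence rate of a functional learning method for conditional stochastic optimization. arXiv:2603.13048, 2026.

\bibitem{tropp2015} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.

\bibitem{xr2017} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\bibitem{zhou2021} Y.~Zhou, Z.~S. Wu, and A.~Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. In \emph{ICLR}, 2021.

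\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:cov}]
By \ref{A2} and the bound on the steps, $\|J_k(z)\|_{\rm F}\le2^{i(k)}\eps L$; this includes the case $i(k)=\ell$. The index $i(\cdot)$ strictly increases along a chain. Hence a chain has at most $\ell+1$ elements, and
\[
\tr A_k\le2(\ell+1)L^2\eps^2\sum_{i=0}^\ell4^i\le3(\ell+1)L^2=\kappa/4.
\]
At most $T2^{-i}$ iterations have $i(k)=i$, and for each of them $n_k\le C\ell^34^i$. Therefore
\[
\sum_{k<T}n_k\le C\ell^3T\sum_{i=0}^\ell2^i\le C\ell^3\eps^{-3}.
\]

Fix $k$ and condition on $\beta^0,\dots,\beta^k$. Let $\bar\Gamma_k\triangleq\int J_kJ_k^\top\,\D P$ and $\lambda\triangleq\eps^2/(\ell+1)^2$, so that $\|J_k\|_{\rm F}^2\le\lambda b_k$. We claim that, with probability at least $1-\eps^3$,
\begin{equation}\label{eq:onecov}
\bar\Gamma_k\preceq2\Gamma_k+\lambda I.
\end{equation}
This is obvious if $\|\bar\Gamma_k\|\le\lambda$, so we assume the contrary.

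We use the intrinsic matrix Bernstein inequality \cite[Thm.~7.7.1]{tropp2015}. Let $Y_j$ be independent centered symmetric matrices with $\lambda_{\max}(Y_j)\le b$ and $\sum_j\Eb Y_j^2\preceq V$. Then, for $x\ge\|V\|^{1/2}+b/3$,
\[
\mathbb P\Big[\lambda_{\max}\Big(\sum_jY_j\Big)\ge x\Big]\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+bx/3}\Big).
\]
For the fresh observations $Z_1,\dots,Z_{n_k}$, put
\[
Q_j\triangleq(\bar\Gamma_k+\lambda I)^{-1/2}J_k(Z_j)J_k(Z_j)^\top(\bar\Gamma_k+\lambda I)^{-1/2},\qquad\bar Q\triangleq\Eb Q_j.
\]
Then $Q_j\succeq0$, $\tr Q_j\le b_k$, and $\frac12\le\|\bar Q\|\le1$. We take $Y_j=(\bar Q-Q_j)/n_k$, $b=1/n_k$, $V=(b_k/n_k)\bar Q$, and $x=\frac12$. The condition on $x$ holds because $n_k\ge16b_k\ge16$. The resulting probability is at most $8b_k\exp(-n_k/(10b_k))\le\eps^3$. Outside this event, $\bar\Gamma_k-\Gamma_k\preceq\frac12(\bar\Gamma_k+\lambda I)$, which is \eqref{eq:onecov}.

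With probability at least $1-T\eps^3=1-\eps$, inequality \eqref{eq:onecov} holds for all $k<T$. The matrix $J(z,\beta^k)$ is the sum of the matrices $J_l(z)$ over the chain of $k$. By the Cauchy--Schwarz inequality, on that event,
\[
\Sigma(\beta^k)\preceq(\ell+1)\sum_{l\text{ in the chain of }k}\bar\Gamma_l\preceq A_k+(\ell+1)^2\lambda I=A_k+\eps^2I.\qedhere
\]
\end{proof}

\end{document}
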